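# OPTIMAL REGULARITY IN MULTIPLE INTEGRAL PROGRAMMING CONTAINING POLYHEDRAL AND SMOOTH NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizers of $\int[\frac12|Dx|^2+f\cdot x+\varphi(x)]\,dt$ are studied, where $x$ is a vector function of $d\ge2$ variables, $f$ is Hölder continuous and $\varphi$ is a norm. Let $\varphi$ be a finite sum of norms of linear functions of $x$, each norm being polyhedral or having a Dini continuous gradient on the unit sphere. Then all minimizers have locally bounded second derivatives if and only if every exposed face of the dual unit ball is centrally symmetric. For a polyhedral norm, this means isometric embeddability in $\ell^1$. The face condition is necessary for an arbitrary norm; when it fails, some minimizer has a singularity of order $r^2\log(1/r)$. Every norm on the plane gives locally bounded second derivatives, and the Schatten matrix norms which do so are determined for $d\ge3$.

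2020 *Mathematics subject classification*: 49N60, 35R35, 52A21, 90C46.

## 1. Introduction

Chandra, Craven and Husain [7] gave optimality conditions and duality theorems for variational problems on an interval which contain arbitrary norms of the unknown function. The shape of the norm plays no part in that theory. For the integrand $\frac12|\dot x|^2+f\cdot x+\varphi(x)$, the stationarity equation bounds $\ddot x$, whatever the norm $\varphi$.

For a multiple integral the equation becomes $\Delta x\in f+\partial\varphi(x)$, which bounds only the trace of the second derivative. This paper asks for which norms the whole second derivative is bounded, that is, for which norms minimizers are locally of class $C^{1,1}$.

For scalar unknowns, $C^{1,1}$ regularity was proved by Frehse [9] for the obstacle problem, by Uraltseva [16] for the two-phase problem, and by Shahgholian [15] for monotone semilinear equations. Savin and Yu [13] proved it for several ordered membranes. The vector problem with the Euclidean norm was introduced by Andersson, Shahgholian, Uraltseva and Weiss [2], who left its $C^{1,1}$ regularity open. That case was recently settled by Du, Tang and Wang [8], whose paper is the closest earlier work.

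Here the answer is shown to depend on the faces of the dual unit ball. The main result, Theorem 5, concerns finite sums of terms $\|P_jx\|_{A(j)}$ in which each norm is polyhedral or has a Dini continuous gradient. Such a sum gives $C^{1,1}$ minimizers exactly when all exposed faces of the dual ball are centrally symmetric, and polyhedral constraints may then be added. The necessity holds for every norm (Theorem 4). In particular, the strictly convex problem with the maximum norm on $\mathbf R^3$, with $f=0$ and suitable affine boundary values on a disc, has a minimizer with unbounded second derivatives. No norm on $\mathbf R^2$ behaves in this way (Theorem 3). To my knowledge, neither the face condition nor such a counterexample has been reported before.

The proofs follow the harmonic quadratic part of a solution from one scale to the next. This device is taken from Andersson, Lindgren and Shahgholian [1]; see also Indrei, Minne and Nurbekyan [11]. The cancellation of odd functions against an even kernel is familiar from vortex patches [5], and failure of $C^{1,1}$ regularity is known for a nonconvex scalar problem [3]. The further ingredients here are a splitting of the quadratic part according to the terms still active at a given scale, and a Fourier argument which recovers the symmetry of a face.

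Finally, the $\ell^p$ and Schatten norms are classified, and an estimate valid for every norm is given. Throughout, the principal part is the Dirichlet integral and the matrices $P_j$ are constant. A necessary and sufficient condition for $C^{1,1}$ regularity is not obtained for completely arbitrary norms; examples in Section 6 show that the face condition alone is then insufficient.

## 2. Notations and statement of the problems

Let $\Omega\subset\mathbf R^d$ be bounded and open, with $d\ge2$. Let $f:\Omega\to\mathbf R^n$ be bounded and Hölder continuous with exponent $\gamma>0$. Euclidean norms of vectors and matrices are written $|\cdot|$, and $B_r$ is the ball of radius $r$ about $0$ in $\mathbf R^d$.

Let $\varphi$ be a seminorm on $\mathbf R^n$. Its dual ball is $Z=\{z: z\cdot y\le\varphi(y)\text{ for all }y\}$. The *exposed faces* of $Z$ are the sets
$$\partial\varphi(a)=\{z\in Z: z\cdot a=\varphi(a)\},\qquad a\in\mathbf R^n.$$
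The seminorm is *polyhedral* if $Z$ is a polytope. A compact convex set is *centrally symmetric* if it is symmetric about some point. Equivalently, the odd part of its support function is linear.

A norm $N$ will be called a *Dini norm* if it is differentiable away from $0$ and $\nabla N$ is Dini continuous on the unit sphere. By homogeneity there is then a bounded nondecreasing function $\omega$, with $\int_0^1\omega(\rho)\,d\rho/\rho<\infty$, such that
$$|\zeta-\nabla N(y)|\le\omega(|y'-y|/|y|)\qquad(y\ne0,\ \zeta\in\partial N(y')).\tag{1}$$
The absolute value on $\mathbf R$ is a Dini norm.

Let $K=\{y:c_i\cdot y\le b_i,\ i=1,\dots,k\}$; the case $K=\mathbf R^n$ is allowed. Constraints $g_j(x)+\|Q_jx\|_{B(j)}\le0$ of the kind used in [7] have this form when the $g_j$ are affine and the norms are polyhedral. Let $\alpha\in H^1(\Omega,\mathbf R^n)$ take its values in $K$. The primal problem and its Wolfe dual are

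$$\text{(P): Minimize }\ \Phi(x)=\int_\Omega\big[\tfrac12|Dx|^2+f\cdot x+\varphi(x)\big]dt$$
$$\text{subject to }\ x-\alpha\in H^1_0,\quad x(t)\in K;$$

$$\text{(D): Maximize }\ \Psi(u,z,\lambda)=\int_\Omega\Big[\tfrac12|Du|^2+(f+z)\cdot u+\sum_i\lambda_i(c_i\cdot u-b_i)\Big]dt$$
$$\text{subject to }\ u-\alpha\in H^1_0,\quad\Delta u=f+z+\sum_i\lambda_ic_i,\quad z(t)\in Z,\quad\lambda_i(t)\ge0.$$

Here $z$ and $\lambda$ are bounded and measurable, and pointwise relations hold almost everywhere. Standard elliptic estimates are taken from [10], and subdifferentiation of integrals and measurable selections from [12].

The seminorm $\varphi$ is called *regular in dimension $d$* if, with $K=\mathbf R^n$ and for all $\Omega$, $f$ and $\alpha$, the minimizer of (P) belongs to $C^{1,1}_{\rm loc}(\Omega)$.

Continuity of the second derivatives cannot be asked for when $\varphi\neq0$. If $e$ is a point of $Z$ farthest from $0$, then $e\in\partial\varphi(e)$. By Theorem 1 below, $x=\frac12t_1|t_1|e$ is therefore a minimizer with $f=0$.

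## 3. Optimality conditions and a quadratic expansion

The first theorem is preliminary. Its proof is the classical penalty argument; compare [6].

THEOREM 1 (Optimality and duality). *Problem* (P) *has a unique minimizer. A feasible $x$ is the minimizer if and only if there exist bounded measurable $z$ and $\lambda$ such that*
$$\Delta x=f+z+\sum_i\lambda_ic_i,\qquad z\in\partial\varphi(x),\qquad\lambda_i\ge0,\qquad\lambda_i(c_i\cdot x-b_i)=0.\tag{2}$$
*Then $(x,z,\lambda)$ maximizes* (D)*, the two optimal values agree, and every maximizer of* (D) *has $u=x$.*

PROOF. For feasible points of (P) and (D), the equation in (D) gives
$$\Phi(x)\ge\Psi(x,z,\lambda)=\Psi(u,z,\lambda)+\tfrac12\int_\Omega|Dx-Du|^2dt.$$
Under (2), equality holds with $u=x$. All the assertions therefore follow once one feasible solution of (2) is found.

Let $\pi$ be the nearest point map of $K$. Replace the constraint by the penalty $|x-\pi x|^2/2\varepsilon$ in the integrand. The penalized minimizer satisfies
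$$\Delta x_\varepsilon=f+z_\varepsilon+\nu_\varepsilon,\qquad z_\varepsilon\in\partial\varphi(x_\varepsilon),\qquad\nu_\varepsilon=(x_\varepsilon-\pi x_\varepsilon)/\varepsilon.$$
Put $\Lambda=\sup|f|+\max_Z|z|$ and $\Theta(y)=\frac12(\operatorname{dist}(y,K)-\varepsilon\Lambda)_+^2$. The map $\nabla\Theta$ is Lipschitz and monotone, and vanishes on $K$. Hence $\eta=\nabla\Theta(x_\varepsilon)$ lies in $H^1_0$, and $Dx_\varepsilon\cdot D\eta\ge0$. Testing the equation with $\eta$ gives $\varepsilon\int(|\nu_\varepsilon|-\Lambda)_+^2\,dt\le0$. Thus $|\nu_\varepsilon|\le\Lambda$.

Along a sequence $\varepsilon\to0$, both $x_\varepsilon$ and $\pi x_\varepsilon$ converge in $L^2$ to a feasible $x$, while $z_\varepsilon$ and $\nu_\varepsilon$ converge weak$^*$ to some $z$ and $\nu$. The subgradient inequalities pass to the limit, so $z\in\partial\varphi(x)$ and $\nu(t)$ is normal to $K$ at $x(t)$. By Carathéodory's theorem, $\nu(t)$ is a nonnegative combination of linearly independent active vectors $c_i$. There are finitely many such families, so the coefficients can be chosen bounded and measurable. ∎

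In particular, minimizers are of class $C^1$. A solution of (2) remains a solution when dummy variables are added. Hence a seminorm which is not regular in dimension $d$ is not regular in any higher dimension.

Since $\partial\varphi$ is positively homogeneous of degree zero, $\rho^{-2}x(t_0+\rho t)$ satisfies conditions of the form (2), with the same $\varphi$ and $c_i$. Call $x$ *normalized*, with bound $E$, if (2) holds on $B_2$ and $E$ bounds there each of $|\Delta x|$, the $\lambda_i$, the $C^\gamma$ norm of $f$, and $|x-\ell|$ for some affine map $\ell$. One choice of $\rho$ and $E$ normalizes a given minimizer about every point $t_0$ of a compact subset of $\Omega$. Positive constants $c,C$ may depend on $d,\gamma,E$, the $c_i$ and the terms of $\varphi$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(S^{d-1})$, taken with the uniform probability measure. Let $\mathcal H$ be the space of homogeneous harmonic quadratic polynomials, and $\Pi$ the orthogonal projection onto $\mathcal H$. Vector functions are treated componentwise. The projection $\Pi$ annihilates constants and odd functions, and $\|\Pi g\|\le C\|g\|_{L^1}$. For a function $g$ on $B_2$, write $g_s(\theta)=g(e^{-s}\theta)$, where $s\ge0$ and $\theta\in S^{d-1}$. Put $\kappa=1/(d+2)$.

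LEMMA 1. *Let $x\in C^1(B_2)$ satisfy $|\Delta x|\le E$, and $|x-\ell|\le E$ for some affine $\ell$. Put $a=x(0)$ and $L=Dx(0)$. There is a Lipschitz curve $q:[0,\infty)\to\mathcal H$, with $\|q(0)\|\le C$, such that*
$$q'(s)=-\kappa\,\Pi(\Delta x)_s\quad\text{for almost all }s,\tag{3}$$
$$|x(t)-a-Lt-q(s)(t)|\le Ce^{-2s}\quad\text{for }|t|\le e^{-s}.\tag{4}$$

PROOF. We may take $\ell=0$. Let $\Gamma$ be the fundamental solution of $\Delta$, and let $g=\Delta x$, extended by zero. Then $x=h+\Gamma*g$, where $h$ is harmonic and $|h|\le C$ in $B_2$. With $r=e^{-s}$, define
$$q(s)(t)=\tfrac12D^2h(0)(t,t)+\tfrac12\int_{|\tau|>r}D^2\Gamma(\tau)(t,t)\,g(\tau)\,d\tau.$$
The contribution of $h$ to (4) is at most $C|t|^3$. By scaling, the contribution of $\Gamma*g$ is at most
$$Er^2\sup_{|t|\le1}\int_{\mathbf R^d}\big|\Gamma(\tau-t)-\Gamma(\tau)+\nabla\Gamma(\tau)\cdot t-\tfrac12\mathbf 1_{\{|\tau|>1\}}D^2\Gamma(\tau)(t,t)\big|\,d\tau.$$
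The supremum is finite, because the singularities are integrable and the integrand is $O(|\tau|^{-d-1})$ at infinity.

From the formula for $D^2\Gamma$, the value $q'(s)(t)$ is the mean over the sphere of $\frac12(|t|^2-d(\theta\cdot t)^2)g_s(\theta)$. This kernel belongs to $\mathcal H$ as a function of $\theta$. For $p\in\mathcal H$, the mean of $(\theta\cdot t)^2p(\theta)$ is $2p(t)/(d(d+2))$. This proves (3). ∎

Define
$$R(r)=r^{-2}\sup_{|t|\le r}|x(t)-x(0)-Dx(0)t|.$$
By (4),
$$c\|q(s)\|-C\le R(e^{-s})\le C\|q(s)\|+C.\tag{5}$$
Thus $R(r)=O(\log(1/r))$ for every seminorm. If $x$ is $C^{1,1}$ near $0$, then $q$ is bounded. Conversely, suppose that $\|q\|\le C$ for all normalized solutions. Then the second difference quotients of each minimizer are locally bounded, so the minimizer is in $C^{1,1}_{\rm loc}$.

On spheres, (4) reads
$$e^{2s}x_s(\theta)=e^{2s}a+e^sL\theta+q(s)(\theta)+w(s,\theta),\qquad|w|\le C.\tag{6}$$

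## 4. Conditions sufficient for regularity

While the affine terms in (6) are small, a norm pushes a large $q$ back towards zero. This rests on the inequality
$$\zeta\cdot y=N(y+v)-\zeta\cdot v\ge N(y)-2N(v)\qquad(\zeta\in\partial N(y+v)).\tag{7}$$
Once the affine terms are large, the total effect of the norm is limited by the next lemma.

LEMMA 2. *Let $N$ be a Dini norm, let $M\ge2$, and let the vector $a$ and the matrix $L$ satisfy $e^{2s_0}|a|+e^{s_0}|L|\ge1$. Suppose that $\zeta$ is measurable and*
$$\zeta(s,\theta)\in\partial N\big(e^{2s}a+e^sL\theta+v(s,\theta)\big),\qquad|v|\le M,\qquad s_0\le s\le T.$$
*Then $\int_{s_0}^T\|\Pi\zeta(s,\cdot)\|\,ds\le C\log M$, where $C$ depends only on $N$ and $d$.*

PROOF. Put $X=e^{2s}|a|$, $Y=e^s|L|$ and
$$\delta=\frac{\min(X,Y)+M}{\max(X,Y)}.$$
If $X\ge Y$, then by (1) $\zeta$ differs from the constant $\nabla N(a)$ by at most $\omega(\delta)$.

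If $Y>X$, compare $\zeta$ with $\nabla N(L\theta)$. This function of $\theta$ is defined almost everywhere, and is odd because $N$ is even. The set where $|L\theta|<\delta^{1/2}|L|$ has measure at most $C\delta^{1/2}$. Outside it, (1) bounds the difference by $\omega(\delta^{1/2})$.

In both cases $\Pi$ annihilates the comparison function. Since $\zeta$ is bounded,
$$\|\Pi\zeta(s,\cdot)\|\le\omega_1(\delta):=C\min\{1,\ \delta^{1/2}+\omega(\delta^{1/2})\}.$$
The function $\omega_1$ is bounded and nondecreasing, and $\int_0^1\omega_1(\rho)\,d\rho/\rho<\infty$. Now $\max(X,Y)\ge\frac12e^{s-s_0}$. Hence
$$\delta\le e^{-|s-s_*|}+2Me^{s_0-s},$$
where $e^{s_*}=|L|/|a|$, and the first term is absent if $a=0$ or $L=0$. Therefore
$$\omega_1(\delta)\le\omega_1(2e^{-|s-s_*|})+\omega_1(4Me^{s_0-s}).$$
The two terms have integrals at most $C$ and $C\log M$ respectively. ∎

THEOREM 2 (Sums of Dini norms). *Let $\varphi(x)=\sum_{j=1}^m\|P_jx\|_{A(j)}$, where the $P_j$ are constant matrices and the $\|\cdot\|_{A(j)}$ are Dini norms. Then, for every $d$ and every polyhedron $K$, the minimizer of* (P) *belongs to $C^{1,1}_{\rm loc}(\Omega)$.*

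PROOF. Let $x$ be normalized. Write $z=\sum_{j\le m}P_j^Tz_j$, where $z_j$ is a measurable subgradient of $\|\cdot\|_{A(j)}$ at $P_jx$. For the constraints, put $P_{m+i}=c_i^T$ and $z_{m+i}=\lambda_i$. Then
$$q'=-\kappa\,\Pi f_s-\kappa\sum_{j=1}^{m+k}P_j^T\,\Pi z_{j,s},\qquad\|\Pi f_s\|\le Ce^{-\gamma s}.\tag{8}$$
Fix $T>0$ and put $M=4+\max_{[0,T]}\|q\|$. No constant below depends on $T$ or $M$. We claim that for each $j$ there is $s_j\in[0,T]$ such that
$$\langle z_{j,s},P_jq(s)\rangle\ge c\|P_jq(s)\|-C\quad\text{for almost all }s<s_j,\tag{9}$$
$$\int_{s_j}^T\|\Pi z_{j,s}\|\,ds\le C\log M.\tag{10}$$

For $j\le m$, let $s_j$ be the first $s\in[0,T]$ with $e^{2s}|P_ja|+e^s|P_jL|\ge1$, and let $s_j=T$ if there is none. For $s<s_j$, equation (6) shows that $z_{j,s}$ is a subgradient at a point within distance $C$ of $P_jq(s)$. Then (7), together with the equivalence of norms on $\mathcal H$, gives (9). Lemma 2, with $v=P_j(q+w)$, gives (10).

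For $j=m+i$, consider $y=b_i-c_i\cdot x\ge0$, which has bounded Laplacian. Let $s_j$ be the supremum of those $s\in[0,T]$ for which $y$ vanishes somewhere in the closed ball of radius $r=e^{-s}$, and let $s_j=0$ if there are none. For $s>s_j$ the multiplier vanishes on this ball, which gives (10). For $s<s_j$, Harnack's inequality on $B_{2r}$ gives $0\le y\le Cr^2$ on $B_r$. Applying $\Pi$ to (6) then gives $\|c_i\cdot q(s)\|\le C$. As $\lambda_i$ is bounded, (9) follows. This proves the claim.

The points $s_j$ divide $[0,T]$ into at most $m+k+1$ intervals. Let $[s',s'']$ be one of them, and put
$$I=\{j:s_j\ge s''\},\qquad V=\sum_{j\in I}\operatorname{range}P_j^T\subset\mathbf R^n.$$
By (8) and (10), on this interval
$$q'=-\kappa\sum_{j\in I}P_j^T\,\Pi z_{j,s}+\epsilon(s),\qquad\int_{s'}^{s''}\|\epsilon\|\,ds\le C\log M.$$
Split $q=q_V+q_\perp$ into parts with values in $V$ and $V^\perp$. The sum over $I$ has values in $V$, so $\|q_\perp'\|\le\|\epsilon\|$.

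The common kernel of the $P_j$, $j\in I$, is $V^\perp$. Hence $\sum_{j\in I}\|P_jq\|\ge c\|q_V\|$, and one constant serves for all the finitely many sets $I$. By (9),
$$\tfrac12\big(\|q_V\|^2\big)'\le-c\|q_V\|+C+\|\epsilon\|\,\|q_V\|.$$
Thus $\|q_V\|'\le\|\epsilon\|$ wherever $\|q_V\|>C/c$. Combining the two parts,
$$\max_{[s',s'']}\|q\|\le2\|q(s')\|+C\log M.$$

Apply this on each interval in turn, starting from $\|q(0)\|\le C$. The result is $M\le C\log M$. So $M$ is bounded independently of $T$, and the theorem follows from (5). ∎

In the plane, no hypothesis on the norm is needed.

THEOREM 3 (Plane norms). *Every norm on $\mathbf R^2$ is regular in every dimension $d$.*

PROOF. A centrally symmetric plane convex body is a zonoid [14, Section 3.5]. That is,
$$\varphi(y)=\int_{S^1}|\xi\cdot y|\,d\mu(\xi)$$
for a finite measure $\mu\ge0$. Let $x$ be normalized. By subdifferentiation under the integral and measurable selection,
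$$z(t)=\int_{S^1}\sigma_\xi(t)\,\xi\,d\mu(\xi),$$
where $\sigma_\xi(t)$ is jointly measurable and is a subgradient of $|\cdot|$ at $\xi\cdot x(t)$. Take $T$ and $M$ as in the preceding proof, and put
$$G_s(\xi)=e^{2s}|\xi\cdot a|+e^s|L^T\xi|,\qquad I_s=\{\xi\in S^1:G_s(\xi)<1\}.$$
Each $G_s$ is a seminorm, and $G_{s'}\ge e^{s'-s}G_s$ for $s'\ge s$. Apply Lemma 2 to each $\xi$ from the time when it leaves $I_s$, and integrate in $\xi$. This gives
$$q'=-\kappa\int_{I_s}\xi\,\Pi\sigma_{\xi,s}\,d\mu(\xi)+\epsilon(s),\qquad\int_0^T\|\epsilon\|\,ds\le C\log M.\tag{11}$$
For $\xi\in I_s$, the value $\sigma_{\xi,s}$ is a subgradient at a point within $C$ of $\xi\cdot q(s)$.

Let $s_1$ be the first time in $[0,T]$ at which $I_s\ne S^1$, and $s_2$ the first at which $I_s$ is empty. Each is taken to be $T$ if there is no such time. On $[0,s_1)$, (7) gives $\langle q',q\rangle\le-c\|q\|+C+\|\epsilon\|\|q\|$. Hence $\|q\|\le C\log M$ on $[0,s_1]$. On $(s_2,T]$ we have $q'=\epsilon$. It remains to treat $[s_1,s_2]$ when $s_1<s_2$.

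By continuity, there is a unit vector $\eta$ with $G_{s_2}(\eta)\le1$. Let $\nu$ be a unit vector orthogonal to $\eta$. Some unit vector has $G_{s_1}\ge1$, so
$$1+G_s(\nu)\ge G_s(\eta)+G_s(\nu)\ge e^{s-s_1}\qquad(s_1\le s\le s_2).$$
For $\xi\in I_s$ we also have $|\xi\cdot\nu|\,G_s(\nu)\le G_s(\xi)+G_s(\eta)\le2$. Therefore
$$|\xi\cdot\nu|\le3e^{s_1-s}\qquad(\xi\in I_s).\tag{12}$$
By (11) and (12), $\nu\cdot q$ changes by at most $C\log M$ on $[s_1,s_2]$.

Since $\|q'\|\le C$, the component $\eta\cdot q$ changes by at most $C\log M$ between $s_1$ and $s_1+\log M$. At later times in $[s_1,s_2]$, (12) gives $|(\xi\cdot\nu)(\nu\cdot q)|\le C$ and $|\xi\cdot\eta|\ge\frac12$ for all $\xi\in I_s$. So (7) yields
$$\langle\sigma_{\xi,s},(\xi\cdot\eta)(\eta\cdot q)\rangle\ge c\|\eta\cdot q\|-C\qquad(\xi\in I_s).$$
By (11), at those times $\|\eta\cdot q\|'\le\|\epsilon\|$ wherever $\|\eta\cdot q\|>C/c$. Altogether $M\le C\log M$, and the proof ends as before. ∎

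## 5. Conditions necessary for regularity

The counterexamples are obtained by prescribing the value and the derivative of a minimizer at one point.

LEMMA 3. *Let $\varphi$ be any seminorm, and let $\Omega=B_2$, $f=0$ and $K=\mathbf R^n$. For any $a$ and $L$, there are affine boundary values whose minimizer satisfies $x(0)=a$ and $Dx(0)=L$.*

PROOF. Let $x^\ell$ be the minimizer with affine boundary values $\ell$. The function $x^\ell-\ell$ vanishes on the boundary and its Laplacian has values in $Z$. It is therefore bounded in $W^{2,p}(B_2)$, for a fixed $p>d$, independently of $\ell$.

If $\ell_j\to\ell$, every subsequence of $x^{\ell_j}$ has a further subsequence converging in $C^1$. The limit satisfies (2), so it is $x^\ell$. Thus the first order Taylor polynomial $\mathcal T(\ell)$ of $x^\ell-\ell$ at $0$ is a bounded continuous function of $\ell$. By Brouwer's theorem, the map $\ell\mapsto(a+Lt)-\mathcal T(\ell)$ has a fixed point, and this gives the required boundary values. ∎

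THEOREM 4 (Symmetry of faces). *Let $\varphi$ be any seminorm whose dual ball has an exposed face that is not centrally symmetric. Then, for $d=2$, $\Omega=B_2$, $f=0$ and $K=\mathbf R^n$, there is a minimizer with affine boundary values such that*
$$R(r)\ge c\log(1/r)\quad\text{for all small }r.$$
*In particular, $\varphi$ is not regular in any dimension $d\ge2$.*

PROOF. Let the face be $\partial\varphi(a)$, with support function $h$. The odd part of $h$ is not linear. A function which is linear on every two-dimensional subspace is linear. Hence there is a linear map $L_0:\mathbf R^2\to\mathbf R^n$ for which $h_0=h\circ L_0$ has a nonlinear odd part. Identify $\mathbf R^2$ with $\mathbf C$. At least one of the numbers
$$\beta_j=\int_0^{2\pi}h_0(e^{i\psi})e^{-i(3+2j)\psi}\,d\psi,\qquad j=0,1,2,\dots,$$
is then nonzero.

For complex $\tau$ with $|\tau|<1$, define a real linear automorphism $J$ of $\mathbf C$ by $J^{-1}v=v+\tau\bar v$. Substitute $e^{i\vartheta}=J^{-1}v/|J^{-1}v|$, where $v=e^{i\psi}$. Then $d\vartheta=(1-|\tau|^2)|J^{-1}v|^{-2}d\psi$. Since $h_0$ is positively homogeneous of degree one,
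$$\int_0^{2\pi}h_0(Je^{i\vartheta})e^{-3i\vartheta}d\vartheta=(1-|\tau|^2)\int_0^{2\pi}\frac{h_0(v)\,d\psi}{(v+\tau\bar v)^3}=(1-|\tau|^2)\sum_{j\ge0}\binom{-3}{j}\beta_j\tau^j.$$
Choose $\tau$ so that this is nonzero, and put $L=L_0J$ and $h_1=h\circ L$. On the unit circle, $\nabla h_1=(h_1+i\,\partial_\vartheta h_1)e^{i\vartheta}$ almost everywhere. Integration by parts gives
$$\int_0^{2\pi}\nabla h_1\,e^{2i\vartheta}d\vartheta=4\int_0^{2\pi}h_1e^{3i\vartheta}d\vartheta\ne0.\tag{13}$$
Hence $\Pi\nabla h_1\ne0$.

Take the minimizer of Lemma 3 for this $a$ and $L$. Modify $z$ on a null set so that $z(t)\in\partial\varphi(x(t))$ for every $t$. As $r\to0$, the convex functions
$$\varphi_r(y)=[\varphi(a+ry)-\varphi(a)]/r$$
converge locally uniformly to $h$. Also $z(r\theta)$ is a subgradient of $\varphi_r$ at the point $(x(r\theta)-a)/r$, which tends to $L\theta$. So every cluster point of $z(r\theta)$ lies in $\partial h(L\theta)$. It follows that $L^Tz(r\theta)\to\nabla h_1(\theta)$ wherever $h_1$ is differentiable.

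By (3) and dominated convergence,
$$L^Tq(s)/s\to-\kappa\,\Pi\nabla h_1\ne0\qquad(s\to\infty).$$
Now (5) gives the assertion. ∎

The main result can now be deduced. It uses the classical theorem that a polytope whose two-dimensional faces are all centrally symmetric is a *zonotope*, that is, a finite sum of segments [14, Section 3.5].

THEOREM 5 (Characterization). *Let $d\ge2$, and let*
$$\varphi(x)=\varphi_0(x)+\sum_{j=1}^m\|P_jx\|_{A(j)},$$
*where $\varphi_0$ is a polyhedral seminorm and the $\|\cdot\|_{A(j)}$ are Dini norms; either part may be absent. The following are equivalent:*

(i) *$\varphi$ is regular in dimension $d$;*

(ii) *every exposed face of the dual ball of $\varphi$ is centrally symmetric;*

(iii) *$\varphi_0(x)=\sum_i|\xi_i\cdot x|$ for finitely many vectors $\xi_i$.*

*If they hold, the minimizer of* (P) *is in $C^{1,1}_{\rm loc}$ for every polyhedron $K$. If they fail, some unconstrained minimizer with $f=0$ has $R(r)$ of exact order $\log(1/r)$.*

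PROOF. Theorem 4 shows that (i) implies (ii). Together with the bound following (5), it also gives the last assertion.

Assume (ii). For each $a$, the set $\partial\varphi(a)$ is the sum of $\partial\varphi_0(a)$ and the subdifferentials of the other terms. Each of the latter is a single point if $P_ja\ne0$, and is symmetric about $0$ if $P_ja=0$. Support functions add, so the support function of $\partial\varphi_0(a)$ has a linear odd part. Every face of a polytope is exposed. Thus all faces of the dual ball of $\varphi_0$ are centrally symmetric, and this ball is a zonotope. Being centred at $0$, it equals $\sum_i[-\xi_i,\xi_i]$, which is (iii).

Under (iii), $\varphi$ is a finite sum of Dini norms of linear functions. Theorem 2 then gives (i), and also the assertion about constraints. ∎

## 6. Certain special norms

By Theorem 5, a polyhedral norm is regular exactly when it has the form $\|Px\|_{\ell^1}$.

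The norm of $\ell^p$ on $\mathbf R^n$ is regular if and only if $p<\infty$ or $n\le2$. Indeed, Theorem 2 covers $1\le p<\infty$, and Theorem 3 covers $n=2$. For $p=\infty$ and $n\ge3$, the dual ball has a triangular face.

Theorem 2 also covers every sum $\sum_j(x^TC_jx)^{1/2}$ with positive semidefinite matrices $C_j$, however their ranges overlap. The single term $|x|$, with $f=0$, is the case of [8].

Symmetry of the norm and convexity of the problem do not settle the matter for matrices either. The *Schatten $p$-norm* of a matrix is the $\ell^p$ norm of its singular values.

THEOREM 6 (Matrix norms). *Let $d\ge3$ and $2\le n_1\le n_2$. The Schatten $p$-norm on real $n_1\times n_2$ matrices is regular in dimension $d$ if and only if either $1<p<\infty$, or $p=\infty$ and $n_1=n_2=2$.*

PROOF. For $1<p<\infty$, the norm has modulus of smoothness of power type $\min(p,2)$ [4]. Its gradient is therefore Hölder continuous on the unit sphere. For $2\times2$ matrices, the largest singular value is
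$$\tfrac12|(U_{11}+U_{22},\,U_{21}-U_{12})|+\tfrac12|(U_{11}-U_{22},\,U_{21}+U_{12})|.$$
Theorem 2 applies in both cases.

Bordering $x$ and $z$ with zero rows and columns preserves (2). It therefore remains to disprove regularity, for $d=3$, in two cases: $p=1$ with size $2\times2$, and $p=\infty$ with size $2\times3$. Take respectively
$$Lt=\begin{pmatrix}t_3&t_1\\t_2&0\end{pmatrix},\qquad Lt=\begin{pmatrix}t_3&0&t_1\\0&t_3&t_2\end{pmatrix}.$$

In the first case $\varphi(U)^2=|U|^2+2|\det U|$. So $\varphi$ is differentiable at $Lt$ when $t_1t_2\ne0$, and the $(2,2)$ entry of its gradient is
$$g(t)=-\operatorname{sgn}(t_1t_2)\,t_3/\varphi(Lt).$$
In the second case put $t'=(t_1,t_2)^T$. For $t'\ne0$, the largest singular value $|t|$ of $Lt$ is simple, with left singular vector $v=t'/|t'|$. The gradient is $vv^T(Lt)/|t|$, and its $(1,2)$ entry is
$$g(t)=t_1t_2t_3/(|t'|^2|t|).$$
Let $e_3=(0,0,1)$. In both cases $g(e_3+r\theta)$ converges boundedly, for almost all $\theta$, as $r\to0$. The limits are $-\operatorname{sgn}(\theta_1\theta_2)$ and $\theta_1\theta_2/(\theta_1^2+\theta_2^2)$. Neither is orthogonal to $\theta_1\theta_2\in\mathcal H$. By (3) and (5), $g$ is not the Laplacian of any function in $C^{1,1}_{\rm loc}(\mathbf R^3)$.

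Suppose that $\varphi$ is regular. Take the minimizer of Lemma 3 with $x(0)=0$ and $Dx(0)=L$, and put
$$u^r(t)=r^{-2}\big(x(rt)-rLt\big).$$
These functions vanish to first order at $0$, and their second derivatives are bounded on $B_{1/r}$ independently of $r$. Along a sequence $r\to0$, they converge locally uniformly to some $u\in C^{1,1}_{\rm loc}(\mathbf R^3)$. Moreover $\Delta u^r(t)\in\partial\varphi(x(rt)/r)$, and $x(rt)/r\to Lt$. Hence $\Delta u=\nabla\varphi(Lt)$. One entry of $u$ then has Laplacian $g$, a contradiction. ∎

The Dini condition cannot be replaced by continuity of the gradient. On $\mathbf R^2$, define in polar coordinates
$$h_1(y)=|y|\big(1+\tfrac1{10}\cos3\vartheta\big),\qquad\psi(y)=\int_0^{h_1(y)}\frac{d\rho}{\log(e+1/\rho)}.$$
The function $h_1$ is convex, since $h_1+\partial_\vartheta^2h_1>0$ on the unit circle. So $\psi$ is convex and of class $C^1$. The set
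$$\big\{(y,u)\in\mathbf R^2\times\mathbf R:\ (u+\psi(y))_+^2+(\psi(-y)-u)_+^2\le1\big\}$$
is the unit ball of a norm $\varphi$ which is $C^1$ away from $0$. All proper exposed faces of its dual ball are points. At boundary points near $(0,1)$,
$$\nabla\varphi=(\nabla\psi(y),1)/(u+y\cdot\nabla\psi(y)).$$
By Lemma 3 with $d=2$, there is a minimizer with $x(t)=(t,1)+o(|t|)$. For it, the first two components of $s\,z_s$ tend uniformly to $\nabla h_1$. By the identity in (13), $\Pi\nabla h_1\ne0$. Hence (3) gives $\|q(s)\|\ge c\log s$ for large $s$, and $\varphi$ is not regular.

## 7. An estimate for arbitrary norms

For a general seminorm, the presence of the full logarithm can be decided from affine maps alone. Let $\mathcal L$ be the set of affine maps $\ell:\mathbf R^d\to\mathbf R^n$ such that $\varphi$ is differentiable at $\ell(t)$ for almost all $t$. By Fubini's theorem, for each $L$ the map $a+Lt$ is in $\mathcal L$ for almost all $a$. Put
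$$W(T)=\sup\Big\{\Big\|\int_0^s\Pi(\nabla\varphi\circ\ell)_\sigma\,d\sigma\Big\|:\ \ell\in\mathcal L,\ 0\le s\le T\Big\}.$$
Clearly $W(T)\le CT$.

THEOREM 7. *Let $\varphi$ be any seminorm, and let $K=\mathbf R^n$.*

(i) *Every normalized solution satisfies $R(e^{-T})\le C(1+T)^{1/2}(1+W(T))^{1/2}$.*

(ii) *For each $T$, some minimizer on $B_2$ with $f=0$ and affine boundary values satisfies $\max_{s\le T}R(e^{-s})\ge cW(T)-C$. Here $c$ and $C$ depend only on $d$ and $\varphi$.*

*Consequently, $R(r)=o(\log(1/r))$ holds uniformly over the minimizers on $B_2$ with $f=0$ and affine boundary values if and only if $W(T)=o(T)$.*

PROOF. (i) Choose $\ell=a'+Lt\in\mathcal L$ with $|a'-a|\le e^{-2T}$. Put
$$\zeta=\nabla\varphi\circ\ell,\qquad p(s)=-\kappa\int_0^s\Pi(\zeta+f)_\sigma\,d\sigma.$$
Then $\|p\|\le C(1+W(T))$ on $[0,T]$. Monotonicity of $\partial\varphi$ gives $(z-\zeta)\cdot(x-\ell)\ge0$. By (6), it follows that $\langle z_s-\zeta_s,q(s)\rangle\ge-C$ for almost all $s\le T$. Therefore
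$$\tfrac12\big(\|q-p\|^2\big)'=-\kappa\langle z_s-\zeta_s,q-p\rangle\le C(1+W(T)).$$
Integrate, and use $W(T)\le CT$ and (5).

(ii) As in Lemma 3, all these minimizers are normalized with one bound $E$. Take $\ell\in\mathcal L$, and let $x^j$ be the minimizer with boundary values $j\ell$. Then $x^j/j\to\ell$ uniformly as $j\to\infty$. Hence $\Delta x^j\to\nabla\varphi\circ\ell$ boundedly and almost everywhere. By (3), the corresponding curves satisfy
$$q^j(s)-q^j(0)\to-\kappa\int_0^s\Pi(\nabla\varphi\circ\ell)_\sigma\,d\sigma.$$
Choose $\ell$ and $s$ nearly attaining $W(T)$, take $j$ large, and use (5).

The last assertion follows from (i) and (ii). ∎

For example, let $\varphi(y)=\int|\xi\cdot y|\,d\mu(\xi)$ for a finite measure $\mu\ge0$ on $S^{n-1}$, so that $\varphi$ embeds isometrically in $L^1$. Whenever $\xi\cdot\ell\not\equiv0$, apply Lemma 2 with $v=0$ to a large multiple of $\xi\cdot\ell$. Integration in $\xi$ shows that $W$ is bounded, and so $R(r)=O\big((\log(1/r))^{1/2}\big)$. Whether all such norms are regular when $n\ge3$ is not decided here.
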